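# A uniqueness criterion and exponential locality for the optimal control of nonlinear anthracnose models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anthracnose models of Fotsa et al. when the infection pressure and the diffusivity depend on the level of infection. The coefficients are smooth and the damage is quadratic. The treatment cost is any continuous function of time, position and removal rate that is convex in the rate. For a class of scalar quasilinear equations containing the diffusion model, we prove that three properties are equivalent: the optimal control is unique for all horizons, initial states and costs; Pontryagin's principle is always sufficient; the diffusivity is independent of the state and two explicit functions are convex. Fisher–KPP infection passes this test. Holling's saturating infection fails it, although it gives uniqueness without diffusion. We then consider separable pressures that pass the test, with time-independent diffusion and uniformly bounded, nondegenerate coefficients and initial states. There the influence of distant data on the optimal state decays exponentially in space and time, uniformly in the horizon, the size of the domain and the treatment cost. In this setting we obtain a global exponential turnpike and a globally convergent algorithm.

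## I. Introduction

Fungi of the genus *Colletotrichum* cause anthracnose on coffee, mango and many other crops. Fungicides are costly, so growers must decide when and where to use them. FOTSA et al. in [1] posed this question as an optimal control problem for the equation

$$\partial_t\theta=\alpha(t,x,\theta)\Big(1-\frac{\theta}{1-\theta_1u}\Big)+\operatorname{div}\big(A(t,x,\theta)\nabla\theta\big)\tag{1}$$

with no flux through the boundary. Here $\theta$ is the inhibition rate of the fruit, $\alpha$ is the infection pressure, $u\in[0,1]$ is the treatment effort and $\theta_1\in\,]0,1[$ is its efficiency. Their cost is $\iint(\theta^2+k_1u^2)+\int k_2\theta(T)^2$.

### A. Infection pressure

A pressure independent of $\theta$ describes inoculum from an outside reservoir. Transmission between fruits makes $\alpha$ grow with $\theta$, and the choice $\alpha=\beta\theta$ gives the Fisher–KPP equation with a controlled carrying capacity. The characterizations of optimal controls in [1], and in its sequel [2], assume that neither $\alpha$ nor $A$ depends on $\theta$.

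The stated aim of [1] is automatic control of the disease, and the computation of the control for (1) is left open there. This aim raises two questions. For which laws $\alpha$ and $A$ does the maximum principle single out one policy, which is the best one? Can the treatment of a plot be decided from nearby data and a forecast of limited range?

### B. Results in the literature

Uniqueness in nonlinear biological control is usually proved for short horizons [3], [4] or small data [5]. PIGHIN in [6] constructs semilinear tracking problems with two optimal controls. CHRISTOF and HAFEMEYER in [7] use Chebyshev sets [8] to show that every weakly continuous, non-affine control-to-state map gives nonuniqueness for some tracking target. Their argument needs arbitrary targets, whereas in disease control the target is zero. In the other direction, COLANERI et al. in [9] and RANTZER and BERNHARDSSON in [10] find hidden convexity in positive and in convex-monotone differential systems. Uniqueness for the linear case of (1) is the parabolic form of their observation.

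GRÜNE et al. in [11] prove exponential decay in time of small perturbations in semilinear parabolic control. TRÉLAT et al. in [12] obtain a turnpike for Burgers' equation with arbitrary initial data and small targets. MAZARI and RUIZ-BALET in [13] prove an integral turnpike for a bilinear problem. Decay in space is known for linear-quadratic problems [14] and near the zero solution of some nonlinear networks [15]. We know of no earlier necessary and sufficient uniqueness criterion for equations such as (1), and of no space-time decay estimate for them with large data.

### C. Controlling the nonlinear models

Theorem 6 is our main result. It characterizes the smooth equations (1) whose optimal control is unique for all data. The data include every treatment cost that is continuous in time and position and convex in the removal rate.

For $\alpha=\beta(t,x)\sigma(\theta)$, with $\beta>0$ and $\sigma$ positive and bounded, the answer depends on the elasticity

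$$E(\theta)=\theta\sigma'(\theta)/\sigma(\theta).$$

Without diffusion the criterion is $-2\le E\le1$. With diffusion it is

$$\partial_\theta A=0,\qquad 0\le E\le 1,\qquad \theta/(1+E(\theta))\ \text{ is concave}.\tag{2}$$

The table records whether uniqueness holds for all data, with $a>0$ constant and $\partial_\theta A=0$.

| $\sigma(\theta)$ | Within-host model | Diffusion model |
|---|---|---|
| $\theta^m$, $0\le m\le1$ | yes | yes |
| $a+\theta$ | yes | yes |
| $\theta/(1+a\theta)$ or $1-e^{-a\theta}$ | yes | no |
| $\theta^m$, $m>1$ | no | no |

Theorem 10 answers the second question under (2), for $A=A(x)$ and under uniform bounds on the data. If two problems agree in a space-time ball of radius $\ell$, their optimal states differ at its centre by at most $Ce^{-\mu\ell}$. Bang-bang and singular controls are allowed.

Several tools are classical. We straighten the control field as KELLEY does in [16], and use an exact formula for cost increments in the manner of KROTOV [17]. Proposition 2 adapts the principle behind [7], [8] that uniqueness forces convexity. The concavity in (2) is, in another variable, the condition for convexity of quasi-arithmetic means [18, §3.16]. The first step of Theorem 10 localizes the monotonicity argument of LASRY and LIONS [19], which was applied to turnpikes in [20].

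### D. Organization of the paper

Section II treats the within-host model and proves a proposition used for both models. The diffusion model is specified in subsection III-A and shown to be well-posed in III-B. The criterion is proved in III-C, locality in III-D, and convergence of the algorithm in III-E. Section IV discusses the scope of the results.

## II. A within-host model

### A. Specification of the within-host model

Throughout the paper the control is the removal rate

$$w=1/(1-\theta_1u)\in I=[1,w_{\max}],\qquad w_{\max}=1/(1-\theta_1).$$

The within-host model is

$$d\theta/dt=\beta(t)\sigma(\theta)(1-w\theta),\qquad\theta(t_0)=\theta_0.\tag{3}$$

**(H1)** The function $\beta$ is smooth and positive. The function $\sigma$ is smooth, positive and bounded on $]0,1]$.

The *data* are an interval $Q=\,]t_0,T[$, numbers $\theta_0\in\,]0,1[$ and $k_2\ge0$, and a treatment cost $K$ that is continuous on $\overline Q\times I$ and convex in its last variable. Over $\mathcal W=L^\infty(Q;I)$ we minimize

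$$J(w)=F(w)+\int_QK(\cdot,w),\qquad F(w)=\int_Q\theta^2+k_2\theta(T)^2 .$$

A cost that is not convex in $w$ is replaced by its convex envelope. This is the usual relaxation, and it preserves the infimum because $F$ is weak\* continuous [21].

We call *tariff* a convex, strictly increasing, Lipschitz function $G$ on $I$ that is affine on some interval $I_0$ of positive length. One example is $G(w)=w-1$, which involves no relaxation. When $\theta_1>1/3$, as in the simulations of [1], another is the convex envelope of $u^2=(1-1/w)^2/\theta_1^2$. Indeed this function is strictly concave for $w>3/2$. We fix an arbitrary tariff $G$ for the rest of the paper.

### B. Well-posedness of the within-host model

Define the adjoint state by

$$-p'=\partial_\theta[\beta\sigma(\theta)(1-w\theta)]\,p+2\theta,\qquad p(T)=2k_2\theta(T),$$

and put $\Phi_w=\beta\theta\sigma(\theta)p$.

**Proposition 1.** *For each $w\in\mathcal W$, equation (3) has a unique solution in $]0,1[$. Moreover:*

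*(F1) $F$ is weak\* continuous on $\mathcal W$.*

*(F2) $\Phi_w$ is continuous and nonnegative on $\overline Q$, and*

$$F(\tilde w)=F(w)-\int_Q\Phi_w(\tilde w-w)+O(\|\tilde w-w\|_\infty^2).$$

*(F3) If $k_2>0$, then $\Phi_w$ has a positive lower bound independent of $w$.*

*Proof.* The right side of (3) lies between $-C\theta$ and $C(1-\theta)$. Solutions therefore stay in a fixed compact subset of $]0,1[$, where the equation is Lipschitz. Since it is affine in $w$, Ascoli's theorem gives (F1). Gronwall's lemma gives $\|\tilde\theta-\theta\|_\infty\le C\|\tilde w-w\|_\infty$, and integrating $(p(\tilde\theta-\theta))'$ gives the expansion. The lower bounds follow from variation of constants for $p$. ∎

A control $w$ is an *extremal* if it satisfies Pontryagin's principle: almost everywhere, its value minimizes $v\mapsto K(\cdot,v)-\Phi_wv$ on $I$. Optimal controls exist by (F1) and the convexity of $K$. They are extremals, as one sees by applying (F2) to $w+s(v-w)$ with $v\in\mathcal W$ and $s\downarrow0$.

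### C. Optimal control of the within-host model

We compare three properties of a model.

- **(U)** For all data, the optimal control is unique.
- **(U$_G$)** The optimal control is unique for all data with $K=\kappa\,G(w)$, where $\kappa$ is smooth and positive on $\overline Q$.
- **(P)** For all data, every extremal is optimal.

Clearly (U) implies (U$_G$). The next proposition holds on any bounded open subset $Q$ of a Euclidean space.

**Proposition 2.** *Let $F$ satisfy (F1) and (F2), with $\Phi_w\ge c>0$ for all $w$. Assume one of the following:*

*(i) For every smooth $\kappa>0$, the functional $F+\int\kappa G(w)$ has a single minimizer.*

*(ii) For every treatment cost $K$, all extremals are optimal.*

*Then all controls $w,\tilde w$ with values in $I_0$ satisfy*

$$F(\tilde w)-F(w)+\int_Q\Phi_w(\tilde w-w)\ge0.\tag{4}$$

*Proof.* Under (ii), take $K(\cdot,v)=\Phi_wv$. Then $w$ is an extremal, and its optimality is (4). We now assume (i).

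Put $y=G(w)$ and $\hat F(y)=F(G^{-1}(y))$. This functional is weak\* lower semicontinuous on the compact convex set $L^\infty(Q;G(I))$. Indeed, if $y_n\rightharpoonup y$ and $G^{-1}(y_n)\rightharpoonup w$, convexity gives $G(w)\le y$. Since $F$ is decreasing, $\hat F(y)\le F(w)=\lim\hat F(y_n)$. Thus $\hat F(y)+\int\kappa y$ has a minimizer for every smooth $\kappa$, of any sign.

This minimizer is unique. Choose $\varepsilon>0$ with $\varepsilon\operatorname{Lip}(G)<c$. Choose a smooth $\kappa'>0$ that equals $\kappa$ outside $S=\{\kappa\le\varepsilon\}$ and is at most $\varepsilon$ on $S$. Raising $w$ to $w_{\max}$ on $S$ lowers $F$ by at least $c\int_S(w_{\max}-w)$. Hence, for either price, every minimizer equals $w_{\max}$ on $S$. On such controls the two functionals differ by a constant. They therefore have the same minimizers, and (i) applies to $\kappa'$.

Denote the minimizer by $y_\kappa$. By uniqueness and compactness, it depends weak\* continuously on $\kappa$ in the uniform norm. Fix $y',y''$ and $\bar y=sy'+(1-s)y''$ with $0<s<1$. Let $P_n$ be the $L^2(Q)$ projection onto polynomials of degree at most $n$. The map $\kappa\mapsto nP_n(y_\kappa-\bar y)$ is continuous and bounded on the range of $P_n$. By Brouwer's theorem it has a fixed point $\kappa_n$. Comparing $y_n=y_{\kappa_n}$ with $y'$ and $y''$ gives

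$$\hat F(y_n)+n\|P_n(y_n-\bar y)\|_2^2\le s\hat F(y')+(1-s)\hat F(y'').$$

Since $\hat F$ is bounded, $y_n\rightharpoonup\bar y$. Lower semicontinuity now shows that $\hat F$ is convex. As $G$ is affine on $I_0$, the functional $F$ is convex on controls with values in $I_0$, and (4) follows from (F2). ∎

**Theorem 3.** *Under (H1), each of (U), (U$_G$) and (P) holds for (3) if and only if $-2\le E\le1$ on $]0,1[$.*

*Proof.* Let $b(\theta)=\theta\sigma(\theta)$ and $z=\int_{1/2}^\theta ds/b(s)$, with inverse $\theta=\psi(z)$. Put $R=1/\psi$, $D=\psi^2$ and $\rho=b(\theta)p$. Then $\Phi_w=\beta\rho$ and

$$z'=\beta(R(z)-w),\qquad-\rho'=\beta R'(z)\rho+D'(z),\qquad\rho(T)=k_2D'(z(T)).$$

Since $d/dz=b\,d/d\theta$, we have

$$R''=\sigma^2(1-E)/\theta,\qquad D''=2\theta^2\sigma^2(2+E).\tag{5}$$

For two states and a function $M$, write $B_M=M(\tilde z)-M(z)-M'(z)(\tilde z-z)$. Integrating $(\rho(\tilde z-z))'$ shows that the left side of (4) equals

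$$\int_Q(\beta\rho B_R+B_D)+k_2B_D(T).\tag{6}$$

Suppose $-2\le E\le1$. Then $R''$ and $D''$ are nonnegative and never vanish together. Also $\rho>0$ for $t<T$. Hence (6) is positive whenever $\tilde w\ne w$. Every extremal is therefore the only minimizer of $J$.

Conversely, assume (U$_G$) or (P). Take $k_2>0$ and a constant $w$ interior to $I_0$. For $\zeta\in C_c^\infty(Q)$, the function $z+s\zeta$ is the state of a control $w+O(s)$. By Proposition 2, the term of order $s^2$ in (6) is nonnegative. Thus $\beta\rho R''+D''\ge0$ on $\overline Q$. Evaluating at $T$ and letting $T\downarrow t_0$ gives

$$\beta(t_0)k_2D'R''+D''\ge0$$

at the initial state, which is arbitrary. Let $k_2\to\infty$ and $k_2\to0$, and use (5). ∎

## III. A diffusion model

### A. Specification of the diffusion model

On $Q=\,]t_0,T[\,\times\Omega$, with lateral boundary $\Sigma$ and outer normal $n$, we consider

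$$\begin{aligned}&\partial_t\theta=\operatorname{div}(A(t,x,\theta)\nabla\theta)+f(t,x,\theta)-w\,g(t,x,\theta),\\&\langle A\nabla\theta,n\rangle=0\ \text{ on }\Sigma,\qquad\theta(t_0,\cdot)=\theta_0.\end{aligned}\tag{7}$$

**(H2)** The domain $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and smooth. The functions $A,f,g$ are smooth on $\mathbb R\times\overline\Omega\times\,]0,1[$. The matrix $A$ is symmetric and positive definite, and $g>0$.

**(H3)** On each bounded time interval there is a $C$ with $-C\theta\le f-wg\le C(1-\theta)$ for all $w\in I$.

Model (1) is the case $f=\alpha$, $g=\theta\alpha$. It satisfies (H3) when $\alpha$ is positive and bounded on bounded time intervals.

The data are now $t_0<T$, a smooth $\theta_0:\overline\Omega\to\,]0,1[$ satisfying the boundary condition, a smooth $k_2(x)\ge0$, and a treatment cost $K(t,x,w)$. We put

$$F(w)=\int_Q\theta^2+\int_\Omega k_2\theta(T)^2$$

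and keep the definitions of $\mathcal W$, $J$, extremals, (U), (U$_G$) and (P). The adjoint state solves

$$-\partial_tp-\operatorname{div}(A\nabla p)+\langle A_\theta\nabla\theta,\nabla p\rangle=(f_\theta-wg_\theta)p+2\theta,$$

with $\langle A\nabla p,n\rangle=0$ and $p(T)=2k_2\theta(T)$. We set $\Phi_w=pg$.

### B. Well-posedness of the diffusion model

We use the following standard estimates for linear uniformly parabolic conormal problems [22], [23]. Bounded coefficients give energy, $L^\infty$ and Hölder estimates. Hölder leading coefficients, a bounded source and compatible smooth initial data give a Hölder estimate for the gradient. Smooth leading coefficients give local and global $W^{2,1}_q$ estimates for $1<q<\infty$. We also use interior Schauder estimates.

**Proposition 4.** *Assume (H2) and (H3). For each $w\in\mathcal W$, problem (7) has a unique weak solution with values in a compact subset of $]0,1[$. Both $\theta$ and $\nabla\theta$ are Hölder continuous on $\overline Q$. If $A_\theta=0$, then $\theta\in W^{2,1}_q(Q)$ for all $q<\infty$. If $w$ is constant, then $\theta$ is smooth on $[t_0,T]\times\Omega$. Properties (F1)–(F3) hold.*

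*Proof.* Let $\varepsilon(t)=\varepsilon_0e^{-C(t-t_0)}$, where $\varepsilon_0\le\theta_0\le1-\varepsilon_0$ and $C$ is given by (H3). In $A,f,g$, replace $\theta$ by its projection onto $[\varepsilon(t),1-\varepsilon(t)]$. Schauder's fixed point theorem gives a weak solution. Testing with $(\varepsilon-\theta)_+$ and $(\theta-1+\varepsilon)_+$ shows that the projection is inactive. The estimates above, applied in turn, give the stated regularity. The Hölder bounds are independent of $w$.

Because the gradients are bounded, the difference $\delta=\tilde\theta-\theta$ of two states solves a linear divergence-form problem with bounded coefficients and source $-g(\tilde w-w)$. Hence

$$\|\delta\|_\infty+\|\nabla\delta\|_2\le C\|\tilde w-w\|_\infty.$$

This proves uniqueness. Uniqueness and the compactness of the set of states give (F1).

The adjoint state is continuous on $\overline Q$, and the maximum principle gives its lower bounds. For test functions with $\eta(t_0)=0$, it satisfies

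$$\int_Q\Big(p\,\partial_t\eta+\langle\nabla p,A\nabla\eta+\eta A_\theta\nabla\theta\rangle-p(f_\theta-wg_\theta)\eta\Big)=\int_Q2\theta\eta+\int_\Omega2k_2(\theta\eta)(T).\tag{8}$$

Take $\eta=\delta$ and compare with the equation for $\delta$ tested against $p$. This gives the expansion in (F2), with remainder at most

$$C\int_Q\Big(|\nabla p|\,|\delta|(|\nabla\delta|+|\delta|)+\delta^2+|\delta||\tilde w-w|\Big)+\int_\Omega k_2\delta(T)^2.\tag{9}$$

The term containing $\nabla p$ is absent when $A_\theta=0$. ∎

### C. Optimal control of the diffusion model

Choose any smooth $\beta(t,x)>0$ and any smooth $Z(t,x,\theta)$ with $Z_\theta=\beta/g$. Let $\psi(t,x,\cdot)$ be the inverse of $Z(t,x,\cdot)$. If $\theta=\psi(t,x,z(t,x))$, the chain rule gives

$$\partial_t\theta-\operatorname{div}(A\nabla\theta)-f+wg=\psi_z\big(\partial_tz-N(t,x,z,\nabla z,\nabla^2z)+\beta w\big),\tag{10}$$

where $N$ is smooth and has the form

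$$N(t,x,z,\xi,X)=\operatorname{tr}\big(A(t,x,\psi)X\big)+N_0(t,x,z,\xi).\tag{11}$$

When $A_\theta=0$, write $L=\operatorname{div}(A\nabla\,\cdot)$. Problem (7) then becomes

$$\partial_tz=Lz+H(t,x,z,\nabla z)-\beta w,\qquad\langle A\nabla z,n\rangle=\gamma(t,x,z),$$

with

$$H=\frac{\psi_{zz}\langle A\xi,\xi\rangle+2\langle A\nabla_x\psi_z,\xi\rangle+L\psi-\psi_t+f(t,x,\psi)}{\psi_z},\qquad\gamma=-\frac{\langle A\nabla_x\psi,n\rangle}{\psi_z}.\tag{12}$$

In (12) the derivatives in $t$ and $x$ are taken at fixed $z$.

Put $D=\psi^2$ and $\rho=p\psi_z\ge0$. Then $\Phi_w=\beta\rho$ and $\rho(T)=k_2D_z$. As before, $B_M$ denotes the remainder of the first-order Taylor expansion of $M$ between two states. The expansion is in $(z,\nabla z,\nabla^2z)$, at fixed $(t,x)$.

**Proposition 5.** *If $A_\theta=0$, then any two controls satisfy*

$$F(\tilde w)-F(w)+\int_Q\Phi_w(\tilde w-w)=\int_Q(\rho B_N+B_D)+\int_\Sigma\rho B_\gamma+\int_\Omega k_2B_D(T),\tag{13}$$

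*and $B_N=B_H$. For general $A$, identity (13) holds without its last two terms if $w$ is constant and $\tilde\theta-\theta\in C_c^\infty(Q)$.*

*Proof.* Let $\zeta=\tilde z-z$ and $\eta=\psi_z\zeta$, and let $\mathcal P$ be the linearization at $\theta$ of the left side of (10). Differentiate (10) in the direction $\zeta$. The bracket vanishes at both states, each with its own control, so

$$\mathcal P\eta=\psi_z(\partial_t\zeta-N'\zeta)=\psi_z\big(B_N-\beta(\tilde w-w)\big).$$

When $A_\theta=0$, we differentiate in the same way the identity $\langle A\nabla\theta,n\rangle=\psi_z(\langle A\nabla z,n\rangle-\gamma)$. This gives $\langle A\nabla\eta,n\rangle=\psi_zB_\gamma$ on $\Sigma$. In the other case $\eta$ has compact support.

In both cases Proposition 4 allows us to integrate (8) by parts in $x$. Since $2\theta\eta=D_z\zeta$, we obtain

$$\int_Q\rho\big(B_N-\beta(\tilde w-w)\big)+\int_\Sigma\rho B_\gamma=\int_QD_z\zeta+\int_\Omega k_2(D_z\zeta)(T).$$

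Substituting $D_z\zeta=\tilde\theta^2-\theta^2-B_D$ gives (13). ∎

**Theorem 6.** *Assume (H2) and (H3). Each of (U), (U$_G$) and (P) holds for (7) if and only if the following three conditions hold for all $t$:*

*(C1) $A$ does not depend on $\theta$.*

*(C2) For $x\in\Omega$, the function $H$ is jointly convex in $(z,\xi)$ on $Z(t,x,]0,1[)\times\mathbb R^d$.*

*(C3) For $x\in\partial\Omega$, the function $\gamma$ is convex in $z$ on $Z(t,x,]0,1[)$.*

*In that case there is exactly one extremal $w$, and every control $\tilde w$ satisfies*

$$J(\tilde w)-J(w)\ge\int_Q(\tilde\theta-\theta)^2.\tag{14}$$

*Proof.* (i) *Sufficiency.* Convexity of $H$ in $\xi$ gives $\psi_{zz}\ge0$. Hence

$$B_D=(\tilde\theta-\theta)^2+2\theta B_\psi\ge(\tilde\theta-\theta)^2.$$

Also $B_H\ge0$ and $B_\gamma\ge0$. An extremal satisfies $K(\cdot,\tilde w)-K(\cdot,w)\ge\Phi_w(\tilde w-w)$, so (13) gives (14). Since $g>0$, the state determines the control. This proves (U), (P) and the uniqueness of the extremal.

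(ii) *Necessity of (C1) and (C2).* Assume (U$_G$) or (P). Take $k_2>0$, a constant $w$ interior to $I_0$, and $\theta_0$ constant near $\partial\Omega$. Let $\chi\in C_c^\infty(]t_0,T[)$ and $\eta\in C_c^\infty(\Omega)$.

Solving (7) for the control shows that $\theta+s\chi(t)\eta(x)$ is the state of a control $\tilde w$ with $\|\tilde w-w\|_\infty=O(s)$. By Proposition 2, the right side of (13) is nonnegative for small $s$. We have $\tilde z-z=s\chi\zeta+O(s^2)$ in $C^2$, where $\zeta=\eta/\psi_z$. Divide by $s^2$ and let $s\to0$. As $\chi$ is arbitrary, we get for every $t$

$$\int_\Omega\big(\rho\,N''[\zeta]+D_{zz}\zeta^2\big)\,dx\ge0.\tag{15}$$

Here $N''[\zeta]$ is the Hessian of $N$ in $(z,\xi,X)$, evaluated on $(\zeta,\nabla\zeta,\nabla^2\zeta)$.

By continuity, (15) holds at $t=T$, where $\rho=k_2D_z$ and $D_z>0$. The state does not depend on $k_2$. Taking $k_2$ equal to $1$ plus a large multiple of a nonnegative bump function shows that $N''[\zeta]\ge0$ at every point of $\{T\}\times\Omega$. Letting $T\downarrow t_0$ gives the same inequality at time $t_0$.

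At a given $x\in\Omega$, the values and the first two derivatives of $z(t_0,\cdot)$ and $\zeta(t_0,\cdot)$ can be prescribed freely through $\theta_0$ and $\eta$. Thus $N(t_0,x,\cdot)$ is convex. By (11) it is affine in $X$. A positive semidefinite matrix with a zero diagonal block has zero entries in the corresponding rows, so $\partial_z\partial_XN=\psi_zA_\theta=0$. Since $t_0$ is arbitrary, this proves (C1). Convexity of $N$ is then (C2).

(iii) *Necessity of (C3).* By (C1), the function $\theta+s\chi(t)$ satisfies the boundary condition and is again the state of a control $w+O(s)$. With $\zeta=1/\psi_z$, the same argument gives at time $T$

$$\int_\Omega\big(k_2D_zH''[\zeta]+D_{zz}\zeta^2\big)+\int_{\partial\Omega}k_2D_z\gamma_{zz}\zeta^2\ge0.$$

Take $k_2=1+\varphi_\varepsilon/\varepsilon$, where $0\le\varphi_\varepsilon\le1$ has a fixed, arbitrary smooth trace on $\partial\Omega$ and is supported within distance $\varepsilon$ of $\partial\Omega$. The first integral stays bounded as $\varepsilon\to0$. Hence $\gamma_{zz}(T,x,z(T,x))\ge0$ on $\partial\Omega$. Taking an arbitrary constant $\theta_0$ and letting $T\downarrow t_0$ gives (C3). ∎

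When the criterion fails, nonuniqueness also occurs for uniformly convex costs. The proof shows that $F$ is then nonconvex for some data with $k_2>0$. By continuity, $F\circ G_\delta^{-1}$ is nonconvex for $G_\delta(w)=w+\delta w^2$ and small $\delta>0$. In Proposition 2 the affine part of $G$ was used only in the last sentence. Hence some cost $\kappa G_\delta$ with smooth $\kappa>0$ has two optimal controls.

**Corollary 7.** *In model (1), let $\alpha=\beta(t,x)\sigma(\theta)$ and assume (H1) and (H2). Then each of (U), (U$_G$) and (P) is equivalent to (2).*

*Proof.* We may assume (C1). With the variables of Theorem 3, we have $\gamma=0$ and

$$H=h(z)\langle A\xi,\xi\rangle+\beta R(z),\qquad h=b'(\psi)=\sigma(1+E).\tag{16}$$

Setting $\xi=0$, and then scaling $\xi$ to infinity, shows that $H$ is convex exactly when both terms are. By (5), the second term is convex exactly when $E\le1$.

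The first term is convex exactly when $h\ge0$, $h''\ge0$ and $hh''\ge2h'^2$. Where $h>0$, this says that $1/h$ is concave. A concave function cannot tend to $+\infty$ at a finite endpoint, so either $h>0$ everywhere or $h\equiv0$. The latter would make $\sigma$ a multiple of $1/\theta$, contrary to (H1). Next,

$$\frac{d}{dz}\frac1h=-\frac{bb''}{b'^2}=\frac{d}{d\theta}\Big(\frac b{b'}\Big)-1,\qquad\frac b{b'}=\frac\theta{1+E}.$$

So the first term is convex exactly when $\theta/(1+E)$ is positive and concave.

A positive concave function on $]0,1[$, divided by $\theta$, is nonincreasing. Therefore $E$ is nondecreasing. If $E$ took a value $-\varepsilon<0$, then $\sigma\ge c\,\theta^{-\varepsilon}$ near $0$, again contrary to (H1). Hence $E\ge0$. ∎

The table of subsection I-C follows. Powers have constant elasticity. For $\sigma=a+\theta$ we have $4\theta/(1+E)=(a+2\theta)-a^2/(a+2\theta)$, which is concave. The two saturating laws have strictly decreasing elasticities with values in $]0,1[$.

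The theorem also covers primary and secondary infection that respond differently to the weather.

**Corollary 8.** *In model (1), let $A=A(t,x)$ and $\alpha=\beta_0(t,x)+\beta_1(t,x)\theta$, with $\beta_0,\beta_1>0$, and assume (H2). Put $a=\beta_0/\beta_1$. Then each of (U), (U$_G$) and (P) holds if and only if, for all $t$,*

$$\partial_ta-La+\beta_0(1+a)^2\ge0\ \text{ in }\Omega,\qquad\langle A\nabla a,n\rangle\ge0\ \text{ on }\partial\Omega.$$

*Proof.* Take $\beta=\beta_0$ and $Z=\log(\theta/(a+\theta))$. Then $\psi=ae^z/(1-e^z)$, and $e^{-z}$ ranges over $]1+a,\infty[$. Formula (12) gives

$$H=\frac{\langle A\xi,\xi\rangle}{\tanh(-z/2)}+\frac{2\langle A\nabla a,\xi\rangle}{a}+\frac{\partial_ta-La}{a}(e^z-1)+\beta_1(e^{-z}-1)$$

and $\gamma=\langle A\nabla a,n\rangle(e^z-1)/a$. The first term of $H$ is convex because its denominator is positive and concave. So (C2) means that $\partial_ta-La+\beta_0e^{-2z}\ge0$ for all admissible $z$. Condition (C3) is the boundary inequality. ∎

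### D. Locality of the optimal control

In this subsection and the next, we consider model (1) with $A=A(x)$ and $\alpha=\beta(t,x)\sigma(\theta)$, under (H1), (H2) and (2). We fix $\sigma$ and $\theta_1$ and use the variables of (16). A *problem* consists of $\Omega$, $A$, $\beta$ and the data. We impose the following bounds for some $\Lambda>1$.

**(H4)** The functions $\beta$ and $\theta_0$ and the eigenvalues of $A$ are at least $1/\Lambda$. The norms $\|\beta\|_\infty$, $\|k_2\|_\infty$, $\|A\|_{C^2}$ and $\|\theta_0\|_{C^2}$ are at most $\Lambda$. Within distance $1/\Lambda$ of each boundary point, $\Omega$ is, after a rotation, the region above a graph of $C^3$ norm at most $\Lambda$.

The positive constants $c,C,\lambda,\mu$ below depend only on $d,\Lambda,\sigma,\theta_1$. In particular they do not depend on the horizon, the diameter of $\Omega$ or the treatment cost.

For a control $w$, put $V=\partial_\theta[\beta\sigma(\theta)(1-w\theta)]$. Let $U(t,s)$ be the evolution operator of $\partial_t-L-V$ with zero flux. The potential $V$ may be positive.

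**Proposition 9.** *Under (H4), every control satisfies:*

*(i) $\|U(t,s)\|_{L^q\to L^q}\le Ce^{-c(t-s)}$ for $1\le q\le\infty$.*

*(ii) $c\le\theta<1$ and $0\le p\le C$.*

*(iii) For $t\le T-1$ we have $p\ge c$ and $|\nabla\theta|+|\nabla p|\le C$. There $\theta$ and $p$ are Hölder continuous in $(t,x)$, with exponent $1/2$ and constant $C$.*

*Proof.* The constant $\min(1/\Lambda,1/w_{\max})$ is a subsolution of the state equation, so $\theta\ge c$ and $|V|\le C$. Since $0\le E\le1$ and $w\ge1$,

$$(\partial_t-L-V)\theta=\beta\sigma(\theta)(1-E+w\theta E)\ge\beta\sigma(\theta)\,\theta\ge\lambda\theta.$$

By comparison, $U(t,s)\theta(s)\le e^{-\lambda\tau}\theta(t)$, where $\tau=t-s$. This proves (i) for $q=\infty$.

The Neumann heat kernel of $L$ is at most $C\tau^{-d/2}e^{\tau-c|x-y|^2/\tau}$ [24, Ch. 6]. The constants depend only on the ellipticity bounds and on the norm of a Sobolev extension operator for $\Omega$, and (H4) controls both. The kernel $\Gamma$ of $U(t,s)$ therefore satisfies

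$$0\le\Gamma\le C\tau^{-d/2}e^{C\tau-c|x-y|^2/\tau}.$$

For $\tau\ge1$, the factorization $U(t,s)=U(t,s+1)U(s+1,s)$ also gives $\Gamma\le Ce^{-\lambda\tau}$. A weighted geometric mean of these bounds, with small weight on the first, gives

$$\Gamma\le Ce^{-\lambda\tau/2-c|x-y|^2/\tau}\qquad(\tau\ge1).$$

Hence, for all $\tau>0$, the integrals of $\Gamma$ in $x$ and in $y$ are at most $Ce^{-c\tau}$. This proves (i).

Next,

$$p(s)=2U(T,s)^*[k_2\theta(T)]+2\int_s^TU(t,s)^*\theta(t)\,dt.$$

The upper bound on $p$ follows from (i) with $q=1$. The lower bound follows from $U(t,s)^*1\ge e^{-C\tau}$. Local $W^{2,1}_q$ estimates with large $q$ give the rest of (iii). ∎

Two problems *agree in an open ball* $\mathcal B\subset\mathbb R^{1+d}$ if the following conditions hold. The ball lies before both terminal times. The two cylinders have the same intersection with $\mathcal B$. The functions $A,\beta,K$ coincide on that intersection, and the initial states coincide on any part of the initial face inside $\mathcal B$. Outside $\mathcal B$ the problems may be unrelated.

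**Theorem 10.** *Let two problems satisfy (H4) and agree in a ball of radius $\ell$ centred at $P\in\overline Q$. Then their optimal states and adjoint states satisfy*

$$|\tilde\theta-\theta|(P)+|\tilde p-p|(P)\le Ce^{-\mu\ell}.$$

*If $\ell\ge3$, the optimal controls satisfy*

$$\Big|\int_Q\beta(\tilde w-w)\varphi\Big|\le Ce^{-\mu\ell}\|\varphi\|_{H^1}$$

*for all $\varphi\in H^1(\mathbb R^{1+d})$ supported in the unit ball about $P$. If $K-w^2/\Lambda$ is convex in $w$, then also $|\tilde w-w|(P)\le Ce^{-\mu\ell}$.*

*Proof.* We may assume $\ell\ge3$. Let $S$ be the part of $Q$ within distance $\ell-1$ of $P$. Proposition 9(iii) applies on $S$ to both problems. Put

$$\zeta=\tilde z-z,\qquad r=\tilde\rho-\rho,\qquad\omega=\zeta^2+|\nabla\zeta|^2+r^2+|\nabla r|^2\le C.$$

For a number $0<\nu<1$ to be chosen, define the weight

$$\chi=\big(e^{\nu(\ell-1-|(t,x)-P|)}-1\big)_+ .$$

It vanishes on $Q\setminus S$ and satisfies $|\nabla_{t,x}\chi|\le\nu(1+\chi)$. Set

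$$X=\int_S\chi^2(\zeta^2+|\nabla\zeta|^2),\qquad Y=\int_S\chi^2(r^2+|\nabla r|^2),\qquad M=\int_S(1+\chi)^2\omega.$$

Then

$$M\le2(X+Y)+C\ell^{d+1}.\tag{17}$$

Let $\mathcal My=-\partial_ty-Ly+\operatorname{div}(yH_\xi)-yH_z$, with coefficients evaluated at $(z,\nabla z)$. The state equation and the product rule give, for any function $\pi$,

$$\mathcal M(b(\theta)\pi)=b(\theta)(-\partial_t\pi-L\pi-V\pi).\tag{18}$$

In particular $\mathcal M\rho=D'(z)$. Both $A\nabla\rho$ and $H_\xi$ are tangent to $\partial\Omega$. So for test functions that vanish at $t_0$ and outside $S$,

$$\int\Big(\rho\,\partial_t\varphi+\langle A\nabla\rho,\nabla\varphi\rangle-\rho\big(\langle H_\xi,\nabla\varphi\rangle+H_z\varphi\big)\Big)=\int D'(z)\varphi.\tag{19}$$

The same identity holds for the second problem.

(i) *Estimate of the states.* On $S$ we have

$$\partial_t\zeta-L\zeta=\tilde H-H-\beta(\tilde w-w),\tag{20}$$

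with zero flux and zero initial value, where $\tilde H$ is $H$ evaluated along $\tilde z$. Test (20) with $\chi^2r$. From the result, subtract the difference of the two identities (19), taken with $\varphi=\chi^2\zeta$. The terms $\chi^2r\,\partial_t\zeta$ and $\chi^2\langle A\nabla r,\nabla\zeta\rangle$ cancel.

Derivatives of $\chi^2$ multiply only $r\zeta$, $r\nabla\zeta$, $\zeta\nabla r$ and $\zeta(\tilde\rho\tilde H_\xi-\rho H_\xi)$. Each of these is bounded by $C\omega$. We obtain

$$\int_S\chi^2\Big(\rho B_H+\tilde\rho\tilde B_H+\zeta\big(D'(\tilde z)-D'(z)\big)+\beta r(\tilde w-w)\Big)\le C\nu M,\tag{21}$$

where $\tilde B_H$ is $B_H$ with the two states exchanged.

Adding the two minimum conditions of Pontryagin's principle gives $r(\tilde w-w)\ge0$. By (5), $D''\ge c$. By (C2), $B_H$ and $\tilde B_H$ are nonnegative. Since $h\ge c$ and the gradients are bounded, Taylor's formula also gives $B_H\ge c|\nabla\zeta|^2-C\zeta^2$. We use this last bound on a small fraction of $\rho B_H$, and absorb its negative part with $D''\ge c$. Then (21) yields

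$$X\le C\nu M.\tag{22}$$

(ii) *Estimate of the adjoint states.* Suppose that $\mathcal My=F_0-\operatorname{div}F_1$ weakly, with the natural boundary condition, and that $y$ vanishes at time $T-1$. We claim that, with norms in $L^2(]t_0,T-1[\,\times\Omega)$,

$$\|y\|+\|\nabla y\|\le C(\|F_0\|+\|F_1\|).\tag{23}$$

Let $y_1$ solve the same problem with $\mathcal M+C_0$ in place of $\mathcal M$. For a large constant $C_0$, the energy inequality gives (23) for $y_1$. We have $\mathcal M(y-y_1)=C_0y_1$. By (18) and Proposition 9(i), the evolution operator of $\mathcal M$ decays exponentially in $L^2(\Omega)$. Duhamel's formula and Young's inequality give $\|y-y_1\|\le C\|y_1\|$. The energy inequality for $y$ then bounds $\nabla y$, which proves (23).

Now subtract the two identities (19), with test function $\chi\varphi$. The controls do not appear in them. We find that $y=\chi r$ solves an equation of the above form, with sources supported in $\overline S$ and satisfying

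$$|F_0|+|F_1|\le C\chi(|\zeta|+|\nabla\zeta|)+C\nu(1+\chi)\sqrt\omega.$$

Therefore

$$Y\le CX+C\nu^2M.\tag{24}$$

(iii) *Conclusion.* By (17), (22) and (24),

$$X+Y\le C\nu(X+Y+\ell^{d+1}).$$

Fix $\nu$ so that $C\nu\le1/2$. Then $X+Y\le\ell^{d+1}$. Let $S_1$ be the part of $Q$ within distance $1$ of $P$. On $S_1$ we have $\chi\ge ce^{\nu\ell}$, so

$$\int_{S_1}\omega\le Ce^{-\nu\ell}.\tag{25}$$

Let $\delta=|\zeta(P)|+|r(P)|$. By Hölder continuity, $|\zeta|+|r|\ge\delta/2$ within distance $c\delta^2$ of $P$. By (H4), a fixed fraction of that ball lies in $Q$. Thus $\delta^{2d+4}\le Ce^{-\nu\ell}$, which gives the first assertion.

Testing (20) with $\varphi$ and using (25) gives the second. Under the last hypothesis, the minimizer of $K(t,x,v)-\beta\rho v$ is unique, continuous in $(t,x)$ and Lipschitz in $\rho$ with constant $C$. This gives the third. ∎

**Corollary 11.** *Fix $\Omega$ and $A$, and let $\beta$ and $K$ be defined for all $t\in\mathbb R$, with the bounds of (H4). There is a solution $(\bar\theta,\bar p,\bar w)$ of the state equation, the adjoint equation and the minimum condition on $\mathbb R\times\Omega$ with the following property. For all $t_0<T$ and all $\theta_0,k_2$ satisfying (H4), the optimal solution obeys*

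$$|\theta-\bar\theta|+|p-\bar p|\le C\big(e^{-\mu(t-t_0)}+e^{-\mu(T-t)}\big)\quad\text{on }\overline Q.$$

*If $\beta$ and $K$ have a common period in time, or are independent of time, the same is true of $(\bar\theta,\bar p,\bar w)$.*

*Proof.* By Theorem 10, the optimal states and adjoint states on $]-j,j[$, with fixed $\theta_0$ and $k_2$, converge locally uniformly as $j\to\infty$. A subsequence of the controls converges weak\*. The equations pass to the limit, and so does the minimum condition because $K$ is convex.

Applying Theorem 10 with $\ell=\min(t-t_0,T-t)$ gives the estimate. The estimate determines $(\bar\theta,\bar p)$, and hence $\bar w$. The limit is therefore invariant under every time translation that preserves $\beta$ and $K$. ∎

### E. Computation of the optimal control

Start from any $w_0\in\mathcal W$. Given $w_j$, solve the state equation forward and the adjoint equation backward. Let $v_j$ be the smallest pointwise minimizer of $K(\cdot,v)-\Phi_{w_j}v$, and set

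$$w_{j+1}=w_j+s_j(v_j-w_j),\qquad s_j=2/(j+2).$$

This is the forward-backward sweep [3] with the step sizes of the conditional gradient method [25].

**Corollary 12.** *Under the assumptions of subsection III-D, including (H4), let $T-t_0\ge1$. Let $\theta^*$ be the optimal state and $\theta^{(j)}$ the state of $w_j$. Then for $j\ge1$,*

$$\int_Q(\theta^{(j)}-\theta^*)^2\le J(w_j)-\min J\le\frac{C|Q|}{j+2}.$$

*Proof.* Along the segment from $w$ to $\tilde w$, the derivative $\eta$ of the state solves $(\partial_t-L-V)\eta=-\beta b(\theta)(\tilde w-w)$ with zero initial value. Proposition 9(i) gives $\|\tilde\theta-\theta\|_\infty\le C\|\tilde w-w\|_\infty$. Since $p\le C$, the remainder (9) is at most $C|Q|\,\|\tilde w-w\|_\infty^2$.

Put $\Delta_j=J(w_j)-\min J$. By (13), inequality (4) holds for all pairs of controls. Apply it to $w_j$ and the optimal control. The choice of $v_j$ then gives

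$$\int_Q\big(K(\cdot,w_j)-K(\cdot,v_j)-\Phi_{w_j}(w_j-v_j)\big)\ge\Delta_j.$$

By convexity of $K$ and (F2), we get $\Delta_{j+1}\le(1-s_j)\Delta_j+C|Q|s_j^2$. Induction gives $\Delta_j\le4C|Q|/(j+2)$. The first inequality of the statement is (14). ∎

## IV. Discussion

Theorem 6 decides from the coefficients of (1) whether the maximum principle can always be trusted to identify the best treatment. Dispersal changes the answer: Holling's law gives a unique policy within one host, but for some prices it gives two optimal policies in a plantation. Any dependence of the diffusivity on the infection also destroys uniqueness for some data.

In the setting of subsection III-D, the optimal state at a point is determined to accuracy $\varepsilon$ by the data within a distance and a forecast range of order $\log(1/\varepsilon)$. The number of sweeps needed for a given error in cost per unit of volume and time does not grow with the plantation or the season.

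The negative results assert that some data give nonuniqueness. Those data may have a short horizon, a large terminal weight and a time-dependent price, and the proof does not give the price explicitly. For the cost $k_1u^2$ they concern the relaxed problem with $\theta_1>1/3$. We have not characterized uniqueness for that cost when $\theta_1\le1/3$, or when $k_1$ must be independent of time as in [1]. In those cases our conditions remain sufficient for uniqueness in the relaxed problem.

Locality has been proved only for separable pressures with $\beta$ bounded away from zero. The fruit volumes of [1] and the pruning pulses of [2] are not covered.
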